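\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Reg}{\hat{\mathrm{R}}_T}
\newcommand{\Rstar}{\mathrm{R}^\star_T}

\title{A Universal Lower Bound for Bandit Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\Omega(k^{3/2}\sqrt{dT})$ lower bound for combinatorial bandits, with
actions of size $k$ in dimension $d$, is known in expectation and for a few
highly structured action sets. We show that no structure is needed. On
\emph{every} set of at least $n^k$ actions, where $n\ge2$, every learner suffers
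regret $\Omega(k^2\sqrt{nT})$ once $T\ge kd$. This holds both in expectation and
with probability $1-e^{-\Omega(k)}$, against an oblivious environment that does
not know the action set. The case $n=d/k$ contains the multitask bandit bound of
\citet*{chk}, without its logarithmic loss. No better bound in terms of the
number of actions is possible: up to a constant factor, the multitask bandit is
the easiest problem of its size.
\end{abstract}

\section{Introduction}

In \emph{bandit combinatorial optimization}, a learner is given an action set
$S\subseteq\{0,1\}^d$ whose elements all have exactly $k$ ones. In each of $T$
rounds she selects an action $x_t\in S$, while an environment assigns hidden
losses $\ell_t\in[0,1]^d$ to the coordinates. She pays $\ell_t\cdot x_t$, and
this number is all that she sees. Her performance is measured by the regret
\[
\Reg=\sum_{t=1}^T\ell_t\cdot x_t-\min_{x\in S}\sum_{t=1}^T\ell_t\cdot x .
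\]
Typical action sets are the paths, matchings, spanning trees or tours of a graph
with $d$ edges \citep{cl}.

For any $S$, the algorithm of \citet{bck} has expected regret
$O(k^{3/2}\sqrt{dT\log(ed/k)})$. \citet{abl} proved a lower bound of
$\Omega(k\sqrt{dT})$ and conjectured that it was the true rate. \citet{chk}
refuted this with a lower bound of $\Omega(k^{3/2}\sqrt{dT/\log T})$. Their main
theorem concerns the \emph{multitask bandit}, where an action consists of one arm
from each of $k$ disjoint groups of $n=d/k$ arms. \citet{ito} later removed the
$\log T$, for the multitask bandit, for ranking, and for the set of all
$k$-subsets.

These results leave two questions. First, how special are the hard action sets?
The argument of \citet{chk} plants an optimal action and changes one of its
elements while keeping the others fixed. In a general action set, even one with
as many elements as the multitask set, such a change need not be possible.
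Second, how likely is the regret to be large? A bound in expectation is
consistent with a learner who does very well on half of her runs.

In this paper we answer both questions. We prove that the lower bound for the
multitask bandit holds for \emph{every} action set with at least as many
actions, and that it fails with probability exponentially small in $k$. To our
knowledge, the second statement is new even for the multitask bandit.

Our environment plants no action. It gives every coordinate an independent
random bonus, which is usually zero when $n$ is large and has an exponential
tail. It hides the bonuses under noise shared by all coordinates, which is the
key idea of \citet{chk}. A counting inequality shows that any large action set
contains an action with a large total bonus. The main work is to show that the
learner is exponentially unlikely to collect a comparable amount. The usual
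comparison of two environments that differ in one coordinate controls only
expectations. We compare instead with a game in which each bonus has no effect
until a simple statistic for its coordinate crosses a threshold, and we control
all of these statistics together with a quadratic potential.

\subsection{Related work}

\citet{maiti} study bandit shortest paths and related action sets, and obtain
nearly minimax bounds that hold with high probability. \citet{gl} and \citet{bcc}
prove lower bounds that hold with a small probability $\delta$. In particular,
\citet{bcc} determine the high-probability rate for the set of all $k$-subsets
against adaptive environments, where it is larger by a logarithmic factor. Those
bounds concern the upper tail of the regret, whereas ours concerns the lower
tail. With full information, and action losses normalized to $[-1,1]$,
\citet{fan} prove a lower bound of $\Omega(\sqrt{T\log|S|/\log d})$ for every
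$S\subseteq\{0,1\}^d$. Our treatment of small action sets uses shattered sets,
as does theirs.

Several ingredients of our construction have appeared before. The bounded form
of the shared noise, a uniform variable with a quadratic perturbation, is used by
\citet{bcc}. Sparse product priors appear there too, and earlier in the lower
bounds of \citet{acd} for adaptive sensing. \citet{bs} proved that under
independent logistic weights, the expected maximum weight of a member of a family
of sets is at least the logarithm of the size of the family. See \citet{hj} for a
related bound with Gumbel weights, and \citet{balog} for versions of the latter
with exponential moments. Our Lemma~\ref{lem:count} is an exponential-moment
variant of the inequality of Barvinok and Samorodnitsky, and its proof follows
their coordinate-by-coordinate argument. The main new tool here is
Lemma~\ref{lem:learner}.

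\section{Main results}

Throughout, an \emph{action set} is a nonempty subset of $\{0,1\}^d$ whose
elements have exactly $k$ ones. Learners may be randomized, environments are
oblivious, and logarithms are natural. We denote the minimax expected regret on
$S$ by
\[
\Rstar(S)=\inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T\in[0,1]^d}\E[\Reg].
\]
The letter $c$ stands for a universal positive constant. Our proofs allow
$c=10^{-10}$, and we have not tried to optimize it.

\begin{theorem}[every action set]\label{thm:main}
Let $d,k,T$ be positive integers, and let $n\ge2$ be a real number with
$n^k\le\binom dk$. Set
\[
L=2+\log\frac{d}{kn},\qquad
\rho=\min\Big\{k^2\sqrt{nT},\ \frac{kT}{L}\Big\}.
\]
There is a distribution over sequences $\ell_1,\dots,\ell_T\in[0,1]^d$, depending
only on $d,k,n,T$, such that for every action set $S$ with $|S|\ge n^k$ and every
learner,
\[
\E[\Reg]\ge c\rho
\qquad\text{and}\qquad
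\Pr\big[\Reg\ge c\rho\big]\ge1-4e^{-c\min\{k,T\}} .
\]
If $T\ge kd$, then $\rho\ge\frac12k^2\sqrt{nT}$.
\end{theorem}

Note that $L\ge1$, because $\binom dk\le(ed/k)^k$. The distribution in the
theorem is a mixture of i.i.d.\ sequences. By averaging, for a given learner each
of the two bounds also holds against some i.i.d.\ environment, and against some
fixed loss sequence.

For the multitask bandit we have $n=d/k$ and $L=2$, so the bound is
$\Omega(\min\{k^{3/2}\sqrt{dT},kT\})$ at every horizon. The same rate follows for
any set that comes within a factor $e^{O(k)}$ of the largest possible size.

\begin{corollary}[dense action sets]\label{cor:dense}
Let $0<\alpha\le1$ and $\alpha d/k\ge2$. If $|S|\ge(\alpha d/k)^k$, then both
bounds of Theorem~\ref{thm:main} hold with
$\frac12\sqrt\alpha\,\min\{k^{3/2}\sqrt{dT},kT\}$ in place of $\rho$. This
applies to:
\begin{enumerate}
\item any subset of the multitask set that contains an $\alpha^k$ fraction of its
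actions;
\item the perfect matchings of any $r$-regular bipartite graph with $k$ vertices
on each side and $r\ge6$, with $\alpha=1/e$;
\item the Hamiltonian cycles of the complete directed graph on $k\ge9$ vertices,
with $\alpha=1/4$.
\end{enumerate}
\end{corollary}

For fixed $\alpha$, the corollary and the upper bound of \citet{bck} determine
$\Rstar(S)$ for each such set up to a factor $O(\sqrt{\log(ed/k)})$. As a
function of the number of actions, Theorem~\ref{thm:main} has no gap beyond the
constant.

\begin{theorem}[the easiest action set]\label{thm:easiest}
Let $n$ be an integer with $2\le n\le d/k$, and let $T\ge kd$. Then
\[
\frac c2\,k^2\sqrt{nT}\ \le\ \min_{S:\,|S|\ge n^k}\Rstar(S)\ \le\
2\sqrt2\,k^2\sqrt{nT}.
\]
The upper bound holds for the multitask bandit with $k$ tasks of $n$ arms.
\end{theorem}

Two simple examples with $n=2$ account for the other features of
Theorem~\ref{thm:main}. On the multitask set, a learner who repeats one uniformly
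random action has zero regret with probability at least $2^{-k}$. So the exponent
of the failure probability has the right order for $T\ge k$. Next, suppose that
all actions share $k-1$ coordinates and use one of $2^k$ further coordinates.
Then $L=\Theta(k)$ and the regret never exceeds $T$, so the term $kT/L$ cannot be
replaced by $kT$.

The assumption $n\ge2$ is also made by \citet{chk}. Our last result covers
smaller action sets, at the cost of a logarithmic factor.

\begin{theorem}[small action sets]\label{thm:small}
Let $S$ be an action set with $2\le|S|\le2^k$, let $h=\log|S|$, and let
$T\ge kd$. Then
\[
\Rstar(S)\ge c\,\frac{kh\sqrt T}{\log(8k/h)} .
\]
If $d\ge2k$, then some action set with at least $|S|$ elements has minimax regret
$O(kh\sqrt T)$.
\end{theorem}

\section{Proofs}

\subsection{Main result}\label{sec:main}

Here we prove Theorem~\ref{thm:main}, using two lemmas whose proofs are given in
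Section~\ref{sec:additional}.

All of our environments have the following form. A random \emph{bonus vector}
$\xi\in[-\Lambda,\Lambda]^d$ is drawn before the game. Then $Z_1,\dots,Z_T$ are
drawn uniformly from $[0,1]$, independently of each other and of $\xi$. For a
parameter $0<\epsilon\le1/(2\Lambda)$, the losses are
\begin{equation}\label{eq:loss}
\ell_t(i)=Z_t-\epsilon\,\xi_i\,Z_t(1-Z_t),\qquad i=1,\dots,d .
\end{equation}
They lie in $[0,1]$ because $|\epsilon\xi_i|\le1/2$. Define the best bonus and
the learner's average bonus by
\[
G^\star=\max_{x\in S}\xi\cdot x,\qquad G=\frac1T\sum_{t=1}^T\xi\cdot x_t .
\]
All actions have $k$ ones, so a maximizer of $\xi\cdot x$ is optimal in every
round. Moreover, $Z_t$ is independent of $(\xi,x_t)$ and $\E[Z_t(1-Z_t)]=1/6$.
Hence
\begin{equation}\label{eq:regret}
\Reg=\epsilon\sum_{t=1}^TZ_t(1-Z_t)\,(G^\star-\xi\cdot x_t),
\qquad
\E[\Reg]=\frac{\epsilon T}{6}\,\E[G^\star-G].
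\end{equation}

The first lemma bounds the learner's bonus. In this subsection we need it only
for $U=[d]$ and $b=k$.

\begin{lemma}\label{lem:learner}
Let $U\subseteq[d]$, and suppose that every action has at most $b$ ones in $U$.
Let $0<\nu\le4$, $\Lambda\ge14$ and $0<\epsilon\le1/(2\Lambda)$. Suppose that the
coordinates of $\xi$ are independent, vanish outside $U$, and satisfy
\[
-\nu\le\xi_i\le\Lambda,\qquad
\log\E\,e^{z\xi_i}\le\nu z^2\quad\text{for all }|z|\le1/2 .
\]
Let $0<\tau\le1/8$ and $\lambda=\tau^2/60$. Then every learner who faces the
losses \eqref{eq:loss} satisfies
\[
\frac1\lambda\log\E\,e^{\lambda G}\le
\nu b\Big(7\tau+\frac{300\,\epsilon^2T}{\tau^2k^2}\Big).
\]
\end{lemma}

The second lemma will bound the best bonus. Let $\gamma_1,\dots,\gamma_d$ be
independent standard logistic variables, so that $\Pr[\gamma_i>u]=1/(1+e^u)$.
For a nonempty $F\subseteq\{0,1\}^d$, write $\Gamma(F)=\max_{x\in F}\gamma\cdot x$.

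\begin{lemma}\label{lem:count}
If every element of $F$ has at most $b$ ones, then for all $0<\lambda\le1/4$,
\[
\frac1\lambda\log\E\,e^{\lambda(\log|F|-\Gamma(F))}\le2\lambda b .
\]
In particular, $\E\,\Gamma(F)\ge\log|F|$.
\end{lemma}

\paragraph{The bonuses.}
Given $0<p\le2$ and $\Lambda\ge14$, we shift, clip and center the logistic
variables:
\begin{equation}\label{eq:prior}
\zeta_i=\min\{(\gamma_i+\log p)_+,\ \Lambda\},\qquad \xi_i=\zeta_i-\E\,\zeta_i .
\end{equation}
For $u\ge0$ we have $\Pr[\gamma_i+\log p>u]=p/(p+e^u)\le pe^{-u}$. Integrating
this tail gives $\E\,\zeta_i\le\log(1+p)\le p$. For $|z|\le1/2$ it also gives
\begin{align*}
\log\E\,e^{z\xi_i}
&\le\E\big[e^{z\zeta_i}-1-z\zeta_i\big]
\le\E\big[e^{|z|\zeta_i}-1-|z|\zeta_i\big]\\
&\le\int_0^\infty|z|\big(e^{|z|u}-1\big)pe^{-u}\,du
=\frac{pz^2}{1-|z|}\le2pz^2 .
\end{align*}
So $\xi$ meets the conditions of Lemma~\ref{lem:learner} with $\nu=2p$.

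Let $C=\sum_{i=1}^d(\gamma_i+\log p-\Lambda)_+$ be the total amount removed by
clipping from above. For every $x\in\{0,1\}^d$,
\begin{equation}\label{eq:clip}
\zeta\cdot x\ge\gamma\cdot x+\|x\|_1\log p-C .
\end{equation}
The same tail bound shows that, for $0<\lambda\le1/2$,
\begin{equation}\label{eq:overflow}
\frac1\lambda\log\E\,e^{\lambda C}
\le\frac d\lambda\log\Big(1+\frac{\lambda\,pe^{-\Lambda}}{1-\lambda}\Big)
\le2dpe^{-\Lambda}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the environment \eqref{eq:loss} with the bonuses \eqref{eq:prior} and
\[
p=\frac4n,\qquad\Lambda=14L,\qquad
\epsilon=\min\Big\{10^{-6}k\sqrt{\frac nT},\ \frac1{2\Lambda}\Big\}.
\]
It does not depend on $S$, and $\epsilon kT\ge10^{-6}\rho$. Since $n\ge2$, we
have $p/(1+p)=4/(n+4)\ge4/(3n)$. Therefore \eqref{eq:clip} and
$\E\,\zeta_i\le\log(1+p)$ give
\begin{equation}\label{eq:best}
G^\star\ge\Gamma(S)+k\log\frac p{1+p}-C
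\ge k\log\frac43-\big(k\log n-\Gamma(S)\big)-C .
\end{equation}

Fix $\tau=10^{-3}$ and $\lambda=\tau^2/60$. We claim that
\begin{equation}\label{eq:three}
\frac1\lambda\log\E\,e^{\lambda Y}\le\frac k{30}
\qquad\text{for each }Y\in\{G,\ k\log n-\Gamma(S),\ C\}.
\end{equation}
For $G$, Lemma~\ref{lem:learner} with $\nu=8/n$ gives the bound
$(8k/n)(0.007+0.0003\,n)\le0.0304\,k$. For $k\log n-\Gamma(S)$,
Lemma~\ref{lem:count} and $|S|\ge n^k$ give the bound $2\lambda k$. For $C$, note
that $\Lambda\ge13+L=15+\log(d/(kn))$, so \eqref{eq:overflow} gives the bound
$8e^{-15}k$. This proves \eqref{eq:three}.

By Jensen's inequality, each of the three variables has mean at most $k/30$. As
$\log(4/3)>0.287$, it follows from \eqref{eq:best} that $\E[G^\star-G]\ge k/6$.
By \eqref{eq:regret},
\[
\E[\Reg]\ge\epsilon kT/36\ge c\rho .
\]

We turn to the bound in probability. By \eqref{eq:three} and Markov's inequality,
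the event $\mathcal E$ that all three variables are at most $k/15$ has
probability at least $1-3e^{-\lambda k/30}$. On $\mathcal E$ we have
$G^\star\ge2k/15$ by \eqref{eq:best}, and hence $G\le G^\star/2$. Put
\[
g_t=G^\star-\xi\cdot x_t,\qquad D=G^\star+2k .
\]
Since $\xi_i\ge-\log3>-2$, we always have $D>0$ and $0\le g_t\le D$. On
$\mathcal E$ we also have $2k\le D\le16G^\star$, and so
\[
\sum_{t=1}^Tg_t=T(G^\star-G)\ge TD/32 .
\]
Conditionally on $\xi$ and on the learner's random seed, $D$ is a constant and
\[
N=\sum_{t=1}^T\big(Z_t(1-Z_t)-\tfrac16\big)g_t
\]
is a sum of martingale differences. Each of them lies in a predictable interval
of length at most $D/4$. The Azuma--Hoeffding inequality gives
$\Pr[N<-TD/384]\le e^{-T/4608}$. If $\mathcal E$ holds and $N\ge-TD/384$, then
\eqref{eq:regret} yields
\[
\Reg=\epsilon\Big(\frac16\sum_{t=1}^Tg_t+N\Big)
\ge\frac{\epsilon TD}{384}\ge\frac{\epsilon kT}{192}\ge c\rho .
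\]
The total failure probability is at most
$3e^{-\lambda k/30}+e^{-T/4608}\le4e^{-c\min\{k,T\}}$.

Finally, $2+\log u\le2\sqrt u$ for all $u>0$, so $L\le2\sqrt{d/(kn)}$. For
$T\ge kd$ this implies $kT/L\ge\frac12k^2\sqrt{nT}$.
\end{proof}

\subsection{Dense action sets}

To prove Corollary~\ref{cor:dense}, take $n=\alpha d/k$ in
Theorem~\ref{thm:main}. Then $k^2\sqrt{nT}=\sqrt\alpha\,k^{3/2}\sqrt{dT}$ and
$L=2+\log(1/\alpha)\le2/\sqrt\alpha$, which gives the stated rate.

The first example is immediate. For the second, recall that the permanent of a
$k\times k$ doubly stochastic matrix is at least $k!/k^k$ \citep{ego,fal}. So an
$r$-regular bipartite graph, which has $d=kr$ edges, has at least
$r^kk!/k^k\ge(r/e)^k$ perfect matchings. In the third example $d=k(k-1)$ and
$|S|=(k-1)!\ge(k/e)^k/k\ge(k/4)^k$, where we used $k^{1/k}\le e^{1/e}<4/e$.

\subsection{The easiest action set}

The lower bound in Theorem~\ref{thm:easiest} is part of Theorem~\ref{thm:main}.
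The upper bound is a standard reduction to the following result of
\citet[Section~3]{abl}. For the $n$-armed bandit with losses in $[0,1]$, possibly
chosen adaptively, there is an algorithm whose expected total loss exceeds that
of any fixed arm by at most $2\sqrt{2nT}$.

Consider a multitask set in which task $j$ has $n_j$ arms. Run an independent
copy of this algorithm on each task with $n_j\ge2$, and give every copy the
feedback $\ell_t\cdot x_t/k$. Fix a task $j$ and condition on the random seeds of
the other copies. The total loss $a_t$ of the arms played in the other tasks in
round $t$ is then determined by the earlier choices of copy $j$. So this copy
faces an adaptive environment in which arm $i$ has loss
$(\ell_t(i)+a_t)/k\in[0,1]$. The term $a_t$ cancels when two arms are compared.
Thus the expected regret within task $j$, in the original units, is at most
$2k\sqrt{2n_jT}$. The regret is the sum of the regrets of the tasks, and so
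\begin{equation}\label{eq:upper}
\Rstar(S)\le2k\sum_{j:\,n_j\ge2}\sqrt{2n_jT}.
\end{equation}
Taking $n_j=n$ for all $j$, and leaving $d-kn$ coordinates unused, completes the
proof.

\subsection{Small action sets}

We now prove Theorem~\ref{thm:small}. Its upper bound is \eqref{eq:upper} for
$\lceil\log_2|S|\rceil$ tasks with two arms, the remaining tasks having one arm.

For the lower bound, say that $S$ \emph{shatters} $A\subseteq[d]$ if every
pattern in $\{0,1\}^A$ is the restriction of an action. Let $F$ consist of the
indicator vectors of the shattered sets, and let $v$ be the largest size of a
shattered set. The lemma of \citet{pajor} states that $|F|\ge|S|$. Set
\[
p=\frac h{8k},\qquad\theta=\log\frac1p>1,\qquad
\Lambda=14+\log\frac dk,\qquad\epsilon=\frac{10^{-6}k}{\sqrt T}.
\]
Since $T\ge kd$ and $\Lambda\le14\sqrt{d/k}$, we have $\epsilon\le1/(2\Lambda)$.
For this $\epsilon$, Lemma~\ref{lem:learner} with $\tau=10^{-3}$ and Jensen's
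inequality give $\E\,G\le\nu b/100$. We distinguish two cases.

Suppose that $v\theta\le h/2$, and use the bonuses \eqref{eq:prior}. Every
shattered set is contained in the support of an action, and $\zeta$ is
nonnegative. Applying \eqref{eq:clip} to the elements of $F$, we obtain
\[
G^\star\ge\max_{x\in F}\zeta\cdot x-kp\ge\Gamma(F)-v\theta-C-h/8 .
\]
Lemma~\ref{lem:count} gives $\E\,\Gamma(F)\ge h$, and \eqref{eq:overflow} gives
$\E\,C\le2e^{-14}kp\le h/8$. Hence $\E\,G^\star\ge h/4$. On the other hand
$\nu b=2pk=h/4$, so $\E\,G\le h/8$.

Suppose instead that $v\theta>h/2$. Let $U$ be a shattered set of size $v$. Take
$\xi_i$ to be independent uniform signs on $U$, and zero elsewhere. Then
$\E\,G^\star=v/2$. Lemma~\ref{lem:learner} applies with $\nu=1$ and $b=v$, so
$\E\,G\le v/4$.

In both cases $\E[G^\star-G]\ge h/(8\theta)$. By \eqref{eq:regret}, every learner
has expected regret at least $\epsilon Th/(48\theta)$, which proves the theorem.

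\section{Additional proofs}\label{sec:additional}

\subsection{Proof of Lemma~\ref{lem:learner}}

We need one fact about the noise, which is proved in Section~\ref{sec:noise}. It
lets us replace a log-likelihood ratio by a statistic that is linear in the
unknown parameter.

\begin{lemma}\label{lem:noise}
Let $Z$ be uniform on $[0,1]$. For $|\delta|\le1/2$, the variable
$Z-\delta Z(1-Z)$ has a positive density $f_\delta$ on $[0,1]$. If
$\delta,\delta'\in[-1/2,1/2]$, $y\sim f_\delta$ and $s=6-12y-2\delta'$, then
$|s|\le7$ and
\[
\E\exp\Big(\frac1{30}\Big[\log\frac{f_\delta(y)}{f_{\delta'}(y)}
-(\delta-\delta')s\Big]\Big)\le1 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
By conditioning on her random seed, we may assume that the learner is
deterministic. Put $\kappa=\epsilon/k\le1/28$ and $\mu=\tau^2$, and let
$y_t=\ell_t\cdot x_t/k$ be the normalized observation. The action $x_t$ is a
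function of $y_1,\dots,y_{t-1}$. Let $P$ be the law of $(\xi,y_1,\dots,y_T)$.
Under $P$, given $\xi$ and the earlier observations, $y_t$ has density
$f_{\delta_t}$, where $\delta_t=\kappa\,\xi\cdot x_t\in[-1/2,1/2]$.

\medskip\noindent\emph{The comparison game.}
We define recursively a set $U_t$ of \emph{hidden} coordinates and a vector
$z_t\in\mathbb R^U$ of scores, starting from $U_1=U$ and $z_0=0$. In round $t$,
let
\[
w_t(i)=\begin{cases}6\nu z_{t-1}(i)&\text{if }i\in U_t,\\
\xi_i&\text{otherwise,}\end{cases}
\qquad
\delta'_t=\kappa\,w_t\cdot x_t,
\qquad
A_t=\{i\in U_t:x_t(i)=1\}.
\]
After $y_t$ is observed, set $s_t=6-12y_t-2\delta'_t$ and
$\omega_t=\kappa s_t+\mu/T$, and update
\[
z_t(i)=z_{t-1}(i)+\omega_t\mathbf 1[i\in A_t],\qquad
U_{t+1}=\{i\in U_t:|z_t(i)|<\tau\}.
\]
Thus the score of a coordinate stops changing once the coordinate is no longer
hidden. All of these quantities are functions of $(\xi,y_1,\dots,y_T)$. For
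hidden $i$ we have $|w_t(i)|\le6\nu\tau\le\Lambda$, so $|\delta'_t|\le1/2$.

Let $Q$ be the law under which $\xi$ has its original distribution, but $y_t$ has
conditional density $f_{\delta'_t}$ given $\xi$ and the earlier observations.
Define
\[
J=\log\frac{dP}{dQ}=\sum_{t=1}^T\log\frac{f_{\delta_t}(y_t)}{f_{\delta'_t}(y_t)},
\qquad
M=\sum_{t=1}^T(\delta_t-\delta'_t)s_t .
\]
Applying Lemma~\ref{lem:noise} conditionally in each round gives
\begin{equation}\label{eq:underP}
\E_P\,e^{(J-M)/30}\le1 .
\end{equation}

\medskip\noindent\emph{An identity under $Q$.}
Let $I=U\setminus U_{T+1}$. For $i\in U$, put
\[
u_i=z_T(i)+\mu\mathbf 1[i\in I],\qquad\psi_i(z)=\log\E\,e^{z\xi_i}.
\]
Since $|\omega_t|\le7\kappa+\mu$, we have $|u_i|\le\tau+7\kappa+2\mu<1/2$.

The recursion never reads $\xi_i$ while $i$ is hidden, and the coordinates of
$\xi$ are independent. We can therefore sample from $Q$ by postponing the draw of
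$\xi_i$ until just after $i$ leaves the hidden set, or until the end of the game
if it never leaves. When $\xi_i$ is drawn, the value of $u_i$ is already
determined, and $\xi_i$ has its original distribution given all previous draws.
So $\exp(u_i\xi_i-\psi_i(u_i))$ has conditional mean one. Multiplying these
factors in the order of the draws, we get
\begin{equation}\label{eq:underQ}
\E_Q\exp\Big(\sum_{i\in U}\big(u_i\xi_i-\psi_i(u_i)\big)\Big)=1 .
\end{equation}

\medskip\noindent\emph{A pathwise bound.}
Let $W_t=\sum_{i\in A_t}w_t(i)$. Since $w_t$ and $\xi$ agree outside $U_t$,
\[
M=\sum_{t=1}^T\kappa s_t\Big(\sum_{i\in A_t}\xi_i-W_t\Big).
\]
The rounds after a coordinate $i\in I$ leaves the hidden set contribute at most
$(\xi_i)_+\le\xi_i+\nu$ to $G$ through that coordinate. Therefore
\[
\mu G\le\frac\mu T\sum_{t=1}^T\sum_{i\in A_t}\xi_i+\mu\sum_{i\in I}(\xi_i+\nu).
\]
Add the last two displays and use $z_T(i)=\sum_t\omega_t\mathbf 1[i\in A_t]$ to
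obtain
\begin{equation}\label{eq:linear}
\mu G+M\le\sum_{i\in U}u_i\xi_i+\mu\nu|I|-\sum_{t=1}^T\kappa s_tW_t .
\end{equation}

For $i\in U\setminus I$ we have $\psi_i(u_i)\le\nu z_T(i)^2$. For $i\in I$ we
have $|z_T(i)|\ge\tau$, so $\mu\le z_T(i)^2$ and $|u_i|\le\frac98|z_T(i)|$. In
this case $\psi_i(u_i)+\mu\nu\le3\nu z_T(i)^2$. Summing over $i$, and then
expanding $\|z_t\|_2^2-\|z_{t-1}\|_2^2$ in each round, gives
\begin{equation}\label{eq:potential}
\sum_{i\in U}\psi_i(u_i)+\mu\nu|I|\le3\nu\|z_T\|_2^2
=\sum_{t=1}^T\big(\omega_tW_t+3\nu\,\omega_t^2|A_t|\big).
\end{equation}
When we combine \eqref{eq:linear} and \eqref{eq:potential}, the terms
$\kappa s_tW_t$ cancel. This is the reason for the choice of $w_t$. What remains
is
\[
\mu G+M-\sum_{i\in U}\big(u_i\xi_i-\psi_i(u_i)\big)
\le\sum_{t=1}^T\Big(\frac\mu TW_t+3\nu\,\omega_t^2|A_t|\Big).
\]
Now $|A_t|\le b$, $W_t\le6\nu\tau b$ and $\omega_t^2\le98\kappa^2+2\mu^2/T^2$. So
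the right-hand side is at most
\[
\nu b\,(6\tau^3+6\tau^4+294\kappa^2T)\le\nu b\,(7\tau^3+300\kappa^2T)=:B .
\]
Together with \eqref{eq:underQ}, this shows that
\begin{equation}\label{eq:changed}
\E_P\,e^{\mu G+M-J}=\E_Q\,e^{\mu G+M}\le e^B .
\end{equation}

\medskip\noindent\emph{Back to the real game.}
We apply the Cauchy--Schwarz inequality, then \eqref{eq:underP} and Jensen's
inequality, and then \eqref{eq:changed}:
\[
\E_P\,e^{\mu G/60}
\le\big(\E_P\,e^{(J-M)/30}\big)^{1/2}\big(\E_P\,e^{(\mu G+M-J)/30}\big)^{1/2}
\le\big(\E_P\,e^{\mu G+M-J}\big)^{1/60}\le e^{B/60}.
\]
Since $\lambda=\mu/60$, we conclude that
$\lambda^{-1}\log\E_P\,e^{\lambda G}\le B/\tau^2$, which is the stated bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{sec:noise}

\begin{proof}
The map $z\mapsto y=(1-\delta)z+\delta z^2$ is an increasing bijection of
$[0,1]$, and the square of its derivative equals $(1-\delta)^2+4\delta y$. Hence
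\[
f_\delta(y)=\big((1-\delta)^2+4\delta y\big)^{-1/2},
\qquad
\frac{\partial}{\partial\delta}\log f_\delta(y)
=\frac{1-\delta-2y}{(1-\delta)^2+4\delta y}.
\]
The last expression is a ratio of affine functions of $y$ with a positive
denominator, so it is monotone on $[0,1]$. Its values at the endpoints are
$1/(1-\delta)$ and $-1/(1+\delta)$, which differ by $2/(1-\delta^2)\le8/3$.

Let $\Delta=\delta-\delta'$ and $\phi=\log(f_\delta(y)/f_{\delta'}(y))$.
Integrating the derivative over the parameter shows that $\phi$ takes values in
an interval of length at most $\frac83|\Delta|$. By Hoeffding's lemma,
\[
1=\E\,e^{-\phi}\le\exp\big(-\E\,\phi+\tfrac89\Delta^2\big),
\]
so $\E\,\phi\le\frac89\Delta^2$. Clearly $|s|\le7$, and $\E\,y=1/2-\delta/6$
gives $\E\,s=2\Delta$. Thus $\phi-\Delta s$ has mean at most
$-\frac{10}9\Delta^2$, and it takes values in an interval of length at most
$(\frac83+12)|\Delta|\le15|\Delta|$. A second use of Hoeffding's lemma gives
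\[
\log\E\,e^{(\phi-\Delta s)/30}\le-\frac{\Delta^2}{27}+\frac{\Delta^2}{32}\le0 .
\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
Write $\gamma_i=\log((1-V_i)/V_i)$, where $V_1,\dots,V_d$ are independent and
uniform on $(0,1)$. We build an element $X\in F$ one coordinate at a time. Among
the elements of $F$ that begin with $X_1,\dots,X_{i-1}$, let $a_i$ be the
fraction whose $i$th coordinate is one, and set $X_i=\mathbf 1[V_i<a_i]$. The
fractions telescope:
\[
\prod_{i:X_i=1}a_i\prod_{i:X_i=0}(1-a_i)=\frac1{|F|}.
\]
Define
\[
K=\int_0^1\Big(\frac u{1-u}\Big)^{\lambda}du=\frac{\pi\lambda}{\sin\pi\lambda}\ge1,
\qquad
Y_i=\begin{cases}(1-a_i)^{-\lambda}&\text{if }X_i=0,\\
K^{-1}a_i^{-\lambda}e^{-\lambda\gamma_i}&\text{if }X_i=1.\end{cases}
\]
Since $X$ has at most $b$ ones and $\gamma\cdot X\le\Gamma(F)$, we have
\begin{equation}\label{eq:product}
\prod_{i=1}^dY_i\ge K^{-b}\,e^{\lambda(\log|F|-\Gamma(F))}.
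\end{equation}

We claim that $\E[Y_i\mid V_1,\dots,V_{i-1}]\le1$. Write $a=a_i$. If $a=0$ then
$Y_i=1$. Otherwise the conditional expectation equals
\begin{equation}\label{eq:step}
(1-a)^{1-\lambda}+\frac1K\int_0^a\Big(\frac ua\Big)^\lambda(1-u)^{-\lambda}du
=(1-a)^{1-\lambda}+\frac{m(a)}K\cdot\frac{1-(1-a)^{1-\lambda}}{1-\lambda},
\end{equation}
where $m(a)$ is the mean of $r^\lambda$ when $r\in[0,1]$ has density proportional
to $(1-ar)^{-\lambda}$. The density with parameter $1$, divided by the density
with parameter $a$, is proportional to $((1-ar)/(1-r))^\lambda$. This ratio is
nondecreasing in $r$, so the first law stochastically dominates the second. Hence
$m(a)\le m(1)=(1-\lambda)K$, and \eqref{eq:step} is at most one.

It follows that $\E\prod_iY_i\le1$. By \eqref{eq:product},
\[
\E\,e^{\lambda(\log|F|-\Gamma(F))}\le K^b .
\]
For $\lambda\le1/4$ we have $1/K\ge1-\pi^2\lambda^2/6\ge e^{-2\lambda^2}$, which
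proves the first assertion. The second follows from Jensen's inequality on
letting $\lambda\to0$.
\end{proof}

\section{Conclusion and open problems}

We have shown that having $n^k$ actions of size $k$ is enough to force regret of
order $k^2\sqrt{nT}$, except with probability exponentially small in $k$. One
environment does this for all such action sets at once, and the multitask bandit
shows that the rate cannot be raised.

For $|S|=2^{o(k)}$ our bounds do not match. Can the factor $\log(8k/h)$ be
removed from Theorem~\ref{thm:small}? If so, the smallest minimax regret among
sets of at least $N$ actions would be of order $k^2(N^{1/(2k)}-1)\sqrt T$ for
every $N\ge2$, once $d$ and $T$ are large.

The number of actions need not determine the regret of an individual set, as one
task with many arms can be much harder than several tasks with few. It would be
interesting to know for which action sets the full minimax regret, and not only
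the universal bound, can be forced with probability close to one.

\end{document}
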